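# A Short Proof of Leave-one-out Bounds for Support Vector Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The radius margin bound of Chang and Lin controls the leave-one-out (loo) error of support vector regression (SVR) through the solution of a single training problem. Its proof constructs feasible perturbations of two dual solutions, mainly to accommodate the bias term. In this article, we obtain the same bound, under the same assumption and with the same constant, directly from the optimality conditions and the Cauchy–Schwarz inequality. The bias is handled by one observation: the change in the residuals caused by removing a point cannot be strictly of one sign. The argument also gives the span bound, under a weaker assumption, and both bounds for L1-SVR.

## 1 Introduction

Computing the loo error of a support vector machine requires one training run per data point, so parameters are often selected by minimizing an upper bound instead. Chang and Lin (2005) established such bounds for regression. The purpose of this article is to give a simpler proof of them.

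We begin with the formulation. Let $(\mathbf{x}_i,y_i)$, $i=1,\ldots,l$, be training data with real targets, let $\phi$ map the inputs into a real Hilbert space, and fix $C>0$ and $\epsilon\ge0$. L2-SVR returns $f(\mathbf{x})=\mathbf{w}^T\phi(\mathbf{x})+b$ from a solution of

$$
\begin{aligned}
\min_{\mathbf{w},b,\boldsymbol{\xi},\boldsymbol{\xi}^*}\quad&\frac12\|\mathbf{w}\|^2+\frac C2\sum_{i=1}^l\left(\xi_i^2+(\xi_i^*)^2\right)\\
\text{subject to}\quad&-\epsilon-\xi_i^*\le \mathbf{w}^T\phi(\mathbf{x}_i)+b-y_i\le\epsilon+\xi_i,\quad i=1,\ldots,l.
\end{aligned}\tag{1.1}
$$

Write $K_{ij}=\phi(\mathbf{x}_i)^T\phi(\mathbf{x}_j)$ and $\tilde K=K+I/C$, and let $\mathbf{e}$ be the vector of ones. The dual problem is

$$
\begin{aligned}
\min_{\boldsymbol{\alpha},\boldsymbol{\alpha}^*\ge\mathbf{0}}\quad&\frac12(\boldsymbol{\alpha}-\boldsymbol{\alpha}^*)^T\tilde K(\boldsymbol{\alpha}-\boldsymbol{\alpha}^*)+\epsilon\,\mathbf{e}^T(\boldsymbol{\alpha}+\boldsymbol{\alpha}^*)+\mathbf{y}^T(\boldsymbol{\alpha}-\boldsymbol{\alpha}^*)\\
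\text{subject to}\quad&\mathbf{e}^T(\boldsymbol{\alpha}-\boldsymbol{\alpha}^*)=0.
\end{aligned}\tag{1.2}
$$

As usual, dual solutions are taken with $\alpha_i\alpha_i^*=0$, which is automatic when $\epsilon>0$. The matrix $\tilde K$ is the Gram matrix of the vectors

$$
\mathbf{z}_i\equiv\begin{bmatrix}\phi(\mathbf{x}_i)\\ \mathbf{e}_i/\sqrt C\end{bmatrix},\quad i=1,\ldots,l,
$$

where $\mathbf{e}_i$ is the $i$th unit vector of $R^l$. Let $\tilde R$ be the radius of the smallest ball containing them.

The $t$th loo problem is (1.1) with the $t$th point deleted, and $f^t$ denotes the function it returns. The main result of Chang and Lin (2005, Theorem 1) is that, if the full problem and all loo problems have support vectors, then

$$
loo\equiv\sum_{t=1}^l|f^t(\mathbf{x}_t)-y_t|\ \le\ 4\tilde R^2\,\mathbf{e}^T(\boldsymbol{\alpha}+\boldsymbol{\alpha}^*)+l\epsilon.\tag{1.3}
$$

Section 2 describes how bounds of this type have been proved. Section 3 gives the new derivation of (1.3) and extends it to the span bound and to L1-SVR. Section 4 concludes, and the proofs are collected in the appendices.

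## 2 Proofs of Leave-one-out Bounds: a Review

Earlier arguments fall into two groups, according to whether the model has an unpenalized bias $b$.

### 2.1 Models without a Bias Term

When $b$ is absent, the dual has no equality constraint and one multiplier can be varied alone. Jaakkola and Haussler (1999) obtained an loo bound for classification in this setting. For general convex losses, Bousquet and Elisseeff (2002) and Zhang (2003) bound the movement of $\mathbf{w}$ when a point is deleted. Zhang's estimate is the closest to ours: $\mathbf{w}$ moves by at most $\|\phi(\mathbf{x}_t)\|$ times the magnitude of the $t$th dual coefficient. Recently, Raginsky and Recht (2026) gave a short duality proof of an loo bound for hard-margin classification, also without a bias.

These results do not directly give (1.3). Absorbing $b$ into $\mathbf{w}$ through a constant feature penalizes $b$ and so changes the problem. Letting the constant grow removes the penalty, but sends $\|\phi(\mathbf{x}_t)\|$ to infinity.

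### 2.2 Models with a Bias Term

With a bias, a change in one multiplier must be offset by changes in others. Vapnik and Chapelle (2000) and Joachims (2000) therefore perturb the full dual solution into a feasible point of the loo dual, perturb the loo solution in the opposite direction, and compare objective values. Sarafis, Diou, and Delopoulos (2018) extend this method to weighted classification. Hanneke and Kontorovich (2019) give a largely primal argument for the error rate of hard-margin classifiers, with or without a bias.

The only proof of (1.3) that we know is that of Chang and Lin (2005, Appendices A and B), which adapts the perturbation method. It writes the dual in $2l$ variables and separates three cases for $(\alpha_t,\alpha_t^*)$. It then shows that the two perturbations exist, expands the objective along each, and bounds the resulting quadratic forms by distances to constrained affine combinations of the $\mathbf{z}_i$. Since this controls $f^t(\mathbf{x}_t)-y_t$ on one side only, a separate primal argument determines its sign.

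## 3 Leave-one-out Bounds from the Optimality Conditions

We use only the standard Karush–Kuhn–Tucker (KKT) conditions for convex problems with linear constraints (e.g., Bazaraa, Sherali, and Shetty 1993). Define

$$
\mathbf{a}\equiv\boldsymbol{\alpha}^*-\boldsymbol{\alpha}\quad\text{and}\quad r_i\equiv y_i-(\tilde K\mathbf{a})_i-b,
$$

so that $|a_i|=\alpha_i+\alpha_i^*$. The conditions give $\mathbf{w}=\sum_ia_i\phi(\mathbf{x}_i)$ and

$$
\mathbf{e}^T\mathbf{a}=0,\qquad |r_i|\le\epsilon,\qquad a_ir_i=\epsilon|a_i|\qquad\text{for all }i.\tag{3.1}
$$

Indeed, stationarity in $b$ gives the first relation, and stationarity in the slacks gives $a_i=C(\xi_i^*-\xi_i)$. Hence $r_i=y_i-f(\mathbf{x}_i)+\xi_i-\xi_i^*$ is the residual clipped to $[-\epsilon,\epsilon]$, and $a_i/C$ is the part clipped off.

Let $\mathbf{a}^t$ and $b^t$ be the corresponding quantities for the $t$th loo problem, with $a^t_t\equiv0$. Put $r_i^t\equiv y_i-(\tilde K\mathbf{a}^t)_i-b^t$ for every $i$, including $i=t$. Then

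$$
\mathbf{e}^T\mathbf{a}^t=0,\qquad |r_i^t|\le\epsilon,\qquad a_i^tr_i^t=\epsilon|a_i^t|\qquad\text{for all }i\ne t.\tag{3.2}
$$

Because $a_t^t=0$ and $\tilde K$ agrees with $K$ off the diagonal, $r_t^t=y_t-f^t(\mathbf{x}_t)$.

Finally, for a fixed $t$, we compare the two solutions through

$$
\mathbf{u}\equiv\sum_{i=1}^l(a_i-a_i^t)\mathbf{z}_i\qquad\text{and}\qquad g_i\equiv r_i^t-r_i=\mathbf{u}^T\mathbf{z}_i+b-b^t.\tag{3.3}
$$

### 3.1 Radius Margin Bound for L2-SVR

For L2-SVR, a point is a *free support vector* if its coefficient is nonzero. The assumption of Chang and Lin is the following.

**Assumption 1** *The full problem and each loo problem have at least one free support vector.*

One lemma suffices.

**Lemma 1** *Under Assumption 1, $|g_t|\le4\tilde R^2|a_t|$.*

Appendix A gives the proof. Together with $|r_t|\le\epsilon$, the lemma yields

$$
|f^t(\mathbf{x}_t)-y_t|=|g_t+r_t|\le4\tilde R^2(\alpha_t+\alpha_t^*)+\epsilon.\tag{3.4}
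$$

Summing over $t$, we obtain the main result.

**Theorem 1** (Chang and Lin 2005) *Under Assumption 1, L2-SVR satisfies*

$$
loo\le4\tilde R^2\,\mathbf{e}^T(\boldsymbol{\alpha}+\boldsymbol{\alpha}^*)+l\epsilon.
$$

We now relate this derivation to those in Section 2. Lemma 1 comes from two inequalities,

$$
\|\mathbf{u}\|^2\le a_tg_t\qquad\text{and}\qquad|g_t|\le2\tilde R\|\mathbf{u}\|.
$$

The first is the familiar monotonicity argument of convex optimization, and is a stability estimate of the kind found in (Bousquet and Elisseeff 2002) and (Zhang 2003). The second holds because the loo problem has support vectors on both sides of its tube, which forces $g_j\le0\le g_k$ for some $j$ and $k$. Thus $g_t$ lies between $g_t-g_k$ and $g_t-g_j$, and the unknown $b-b^t$ cancels from both differences.

We have not seen this second step in earlier work. It replaces both perturbations of Section 2.2. As it bounds an absolute value, it also removes the three cases and the separate sign argument.

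### 3.2 Span Bound for L2-SVR

Let $\mathcal F$ index the free support vectors of the full problem. Under Assumption 1, $\mathbf{e}^T\mathbf{a}=0$ implies $|\mathcal F|\ge2$, so we can define the span of Vapnik and Chapelle (2000):

$$
S_t\equiv\min\Big\{\Big\|\mathbf{z}_t-\sum_{i\in\mathcal F\setminus\{t\}}\lambda_i\mathbf{z}_i\Big\|\ :\ \sum_{i\in\mathcal F\setminus\{t\}}\lambda_i=1\Big\}.\tag{3.5}
$$

Chang and Lin (2005, Theorem 2) assume that deleting a point leaves the other support vectors unchanged. Their proof applies this to the $2l$ variables $(\boldsymbol{\alpha},\boldsymbol{\alpha}^*)$, so each support vector also keeps its side of the tube. We need only part of that assumption, since new support vectors may be allowed to appear.

**Assumption 2** *For every $t$, each $i\in\mathcal F\setminus\{t\}$ is a free support vector of the $t$th loo problem, and $a_i^t$ has the same sign as $a_i$.*

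**Theorem 2** *Under Assumptions 1 and 2, L2-SVR satisfies*

$$
loo\le\sum_{t=1}^l(\alpha_t+\alpha_t^*)S_t^2+l\epsilon.
$$

The argument, given in Appendix B, changes one line of Appendix A. Appendix D shows that the condition on signs cannot be omitted.

### 3.3 Both Bounds for L1-SVR

L1-SVR replaces the penalty in (1.1) by $C\,\mathbf{e}^T(\boldsymbol{\xi}+\boldsymbol{\xi}^*)$ and requires $\boldsymbol{\xi},\boldsymbol{\xi}^*\ge\mathbf{0}$. Its dual is (1.2) with $K$ in place of $\tilde K$ and the added constraints $\alpha_i,\alpha_i^*\le C$.

Accordingly, we now define $r_i$, $r_i^t$, $\mathbf{u}$, $g_i$, and $S_t$ using $K$ and $\mathbf{z}_i=\phi(\mathbf{x}_i)$. A support vector is free when $0<|a_i|<C$, and $R$ is the radius of the smallest ball containing the $\phi(\mathbf{x}_i)$. The two bounds of Chang and Lin (2005, Section 3.3) then follow in the same way, as Appendix C shows.

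**Theorem 3** *Under Assumption 1, L1-SVR satisfies*

$$
loo\le4R^2\,\mathbf{e}^T(\boldsymbol{\alpha}+\boldsymbol{\alpha}^*)+\mathbf{e}^T(\boldsymbol{\xi}+\boldsymbol{\xi}^*)+l\epsilon.
$$

*If Assumption 2 also holds, then*

$$
loo\le\sum_{t=1}^l(\alpha_t+\alpha_t^*)S_t^2+\mathbf{e}^T(\boldsymbol{\xi}+\boldsymbol{\xi}^*)+l\epsilon.
$$

## 4 Conclusions

The radius margin and span bounds for both forms of SVR follow from the inequality $\|\mathbf{u}\|^2\le a_tg_t$. They differ only in how the bias is eliminated. The radius margin bound uses the fact that the $g_i$ are not strictly of one sign, while the span bound uses the fact that they vanish on the remaining free support vectors. Neither requires an auxiliary feasible point or a comparison of objective values.

## References

Bazaraa, M. S., H. D. Sherali, and C. M. Shetty (1993). *Nonlinear Programming: Theory and Algorithms* (Second ed.). Wiley.

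Bousquet, O. and A. Elisseeff (2002). Stability and generalization. *Journal of Machine Learning Research 2*, 499–526.

Chang, M.-W. and C.-J. Lin (2005). Leave-one-out bounds for support vector regression model selection. *Neural Computation 17*(5), 1188–1222.

Hanneke, S. and A. Kontorovich (2019). Optimality of SVM: Novel proofs and tighter bounds. *Theoretical Computer Science 796*, 99–113.

Jaakkola, T. S. and D. Haussler (1999). Probabilistic kernel regression models. In *Proceedings of the Seventh International Workshop on Artificial Intelligence and Statistics*.

Joachims, T. (2000). Estimating the generalization performance of an SVM efficiently. In *Proceedings of the International Conference on Machine Learning*.

Raginsky, M. and B. Recht (2026). Separating geometry from probability in the analysis of generalization. arXiv:2604.19560.

Sarafis, I., C. Diou, and A. Delopoulos (2018). Span error bound for weighted SVM with applications in hyperparameter selection. arXiv:1809.06124.

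Vapnik, V. and O. Chapelle (2000). Bounds on error expectation for support vector machines. *Neural Computation 12*(9), 2013–2036.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation 15*(6), 1397–1437.

## A Proof of Lemma 1

For $i\ne t$, (3.1) and (3.2) give

$$
a_ig_i=a_ir_i^t-\epsilon|a_i|\le0\qquad\text{and}\qquad a_i^tg_i=\epsilon|a_i^t|-a_i^tr_i\ge0.\tag{A.1}
$$

The numbers $a_i-a_i^t$ sum to zero and $a_t^t=0$, so (3.3) and (A.1) imply

$$
\|\mathbf{u}\|^2=\sum_{i=1}^l(a_i-a_i^t)\,\mathbf{u}^T\mathbf{z}_i=\sum_{i=1}^l(a_i-a_i^t)g_i\le a_tg_t.\tag{A.2}
$$

By Assumption 1, $\mathbf{a}^t\ne\mathbf{0}$. Its entries sum to zero, so $a_j^t<0<a_k^t$ for some $j,k\ne t$, and (A.1) gives $g_j\le0\le g_k$. Hence $g_t-g_k\le g_t\le g_t-g_j$, and the Cauchy–Schwarz inequality yields

$$
|g_t|\le\max_i|g_t-g_i|=\max_i|\mathbf{u}^T(\mathbf{z}_t-\mathbf{z}_i)|\le2\tilde R\|\mathbf{u}\|.\tag{A.3}
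$$

By (A.2) and (A.3), $g_t^2\le4\tilde R^2|a_t||g_t|$, and the lemma follows. □

## B Proof of Theorem 2

For $i\in\mathcal F\setminus\{t\}$, Assumption 2 and the KKT conditions give $r_i=r_i^t=\epsilon\operatorname{sign}(a_i)$, so $g_i=0$. With $\boldsymbol{\lambda}$ attaining the minimum in (3.5),

$$
|g_t|=\Big|g_t-\sum_{i\in\mathcal F\setminus\{t\}}\lambda_ig_i\Big|=\Big|\mathbf{u}^T\Big(\mathbf{z}_t-\sum_{i\in\mathcal F\setminus\{t\}}\lambda_i\mathbf{z}_i\Big)\Big|\le S_t\|\mathbf{u}\|.\tag{B.1}
$$

Combining (B.1) with (A.2) gives $|g_t|\le S_t^2|a_t|$. As in (3.4), we add $|r_t|\le\epsilon$ and sum over $t$. □

## C Proof of Theorem 3

Here $r_i=y_i-f(\mathbf{x}_i)$, so the primal constraints give $|r_t|\le\epsilon+\xi_t+\xi_t^*$. It therefore suffices to prove $|g_t|\le4R^2|a_t|$ and, under Assumption 2, $|g_t|\le S_t^2|a_t|$.

The KKT conditions of L1-SVR give $\mathbf{e}^T\mathbf{a}=0$, $|a_i|\le C$, and

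$$
\begin{aligned}
r_i<-\epsilon&\ \Rightarrow\ a_i=-C,&\qquad r_i<\epsilon&\ \Rightarrow\ a_i\le0,\\
r_i>\epsilon&\ \Rightarrow\ a_i=C,&\qquad r_i>-\epsilon&\ \Rightarrow\ a_i\ge0.
\end{aligned}\tag{C.1}
$$

The same conditions hold for $\mathbf{a}^t$ and $r_i^t$ when $i\ne t$.

Suppose that $i\ne t$ and $g_i>0$, that is, $r_i<r_i^t$. Then

$$
a_i\le m_i\le a_i^t\quad\text{for some }m_i\in\{-C,0,C\}.\tag{C.2}
$$

To see this, take $m_i=-C$ if $r_i<-\epsilon$, and otherwise take $m_i=C$ if $r_i^t>\epsilon$. In the remaining case $-\epsilon\le r_i<r_i^t\le\epsilon$, and $m_i=0$ works. If instead $g_i<0$, the same reasoning gives (C.2) with the inequalities reversed. Thus $(a_i-a_i^t)g_i\le0$ for all $i\ne t$, and (A.2) holds.

Next, suppose that $g_i>0$ for every $i\ne t$. Summing (C.2) gives

$$
-C\le-a_t=\sum_{i\ne t}a_i\le\sum_{i\ne t}m_i\le\sum_{i\ne t}a_i^t=0.
$$

The sum of the $m_i$ is a multiple of $C$, so it is $0$ or $-C$. If it is $0$, then $a_i^t=m_i$ for all $i\ne t$, and the loo problem has no free support vector. If it is $-C$, then $a_t=C$ and $a_i=m_i$ for all $i\ne t$, and the full problem has none. Both outcomes contradict Assumption 1.

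Reversing the inequalities and exchanging $C$ with $-C$ likewise rules out $g_i<0$ for every $i\ne t$. Hence $g_j\le0\le g_k$ for some $j$ and $k$, and (A.3) holds with $R$ in place of $\tilde R$. With (A.2), this gives $|g_t|\le4R^2|a_t|$.

For the span bound, the coefficients outside $\mathcal F$ are multiples of $C$ and all coefficients sum to zero. The nonempty set $\mathcal F$ therefore has at least two elements, and $S_t$ is defined. Assumption 2 and (C.1) give $g_i=0$ on $\mathcal F\setminus\{t\}$, so (B.1) holds. With (A.2), this gives $|g_t|\le S_t^2|a_t|$. □

## D An Example that the Span Bound Needs the Sign Condition

Consider L2-SVR with three identical inputs, $\mathbf{y}=[0,1,3]^T$, $C=1$, and $\epsilon=1/4$. Here $\tilde K\mathbf{a}=\mathbf{a}$ whenever $\mathbf{e}^T\mathbf{a}=0$, and (3.1) is solved by

$$
\mathbf{a}=\left[-\tfrac76,\ -\tfrac16,\ \tfrac43\right]^T,\qquad b=\tfrac{17}{12}.
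$$

Each $f^t$ is the constant midway between the two remaining targets. These targets differ by more than $2\epsilon$, so both points remain support vectors. However, deleting the third point changes the sign of the second coefficient. Since $S_t^2=3/2$ for every $t$,

$$
loo=2+\tfrac12+\tfrac52=5>\tfrac{19}{4}=\sum_{t=1}^3|a_t|S_t^2+3\epsilon.
$$

Thus the span bound can fail if the support vectors keep their indices but not their sides of the tube.
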